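# Every Bettor Undercovers: The Exact Coverage Cost of Conformal Inference by Betting

Claude

*Autonomous unpublished manuscript*

## Abstract

Betting-based conformal predictors need no learning rate and reach nominal coverage in the long run, but in experiments they cover slightly less often than requested. We ask whether a better betting strategy could remove this shortfall, and show that none can. For i.i.d. scores with positive density at the target quantile, the empirical coverage of every strategy that does not borrow is, almost surely, eventually below the nominal level. The shortfall is at least $(L-o(1))T^{-2/3}$ for infinitely many horizons $T$, where $L$ is an explicit constant. We construct a strategy that attains $L$ without knowing the score distribution. On arbitrary streams, it keeps the coverage and regret rates of the Krichevsky–Trofimov predictor.

## 1 Introduction

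An online conformal predictor supplements each forecast $\hat Y_t$ with an interval $[\hat Y_t-s_t,\hat Y_t+s_t]$. The interval misses the response when the score $S_t=|Y_t-\hat Y_t|$ exceeds the radius $s_t$. For a nominal miscoverage level $\alpha\in(0,1)$, write
$$c_t=\mathbf 1\{S_t>s_t\}-\alpha,\qquad G_T=\sum_{t=1}^T c_t .$$
Thus $G_T$ counts the errors in excess of $\alpha T$, and the empirical coverage is $1-\alpha-G_T/T$.

Podkopaev, Xu and Lee (2024) proposed to choose the radius by gambling. The radius is a bet on the coin $c_t$, placed by a gambler who may not borrow and whose wealth is
$$W_t=1+\sum_{i=1}^t s_ic_i .$$
They considered the Krichevsky–Trofimov (KT) and Online Newton Step (ONS) strategies, and proved that KT gives $G_T/T\to0$ for bounded scores. Their experiments show errors in one direction. At a target of 90%, the reported coverage is about 88% on simulated data, 89% on electricity demand and 85% on stock prices. They describe this as a cost of avoiding tuning.

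We ask how much of this cost belongs to the particular strategies and how much to betting itself. *Must every bettor undercover, and what is the smallest possible shortfall?*

**Related Work.** Adaptive conformal inference originates with Gibbs and Candès (2021), and the betting strategies above come from Orabona and Pál (2016) and Cutkosky and Orabona (2018). Liu, Dobriban and Orabona (2026) proved the finite-time bound $|G_T|=O(\sqrt{T\log T})$ for KT. They also introduced a universal-portfolio bettor with the same rate and better dependence on $\alpha$. Bharti et al. (2026) extended this approach to group-conditional coverage. These are two-sided upper bounds for particular strategies. They determine neither the sign of $G_T$ nor what the best bettor can do.

The closest work in technique is that of M. Liu (2026), who requires $G_t\le0$ in every round and studies the resulting excess set size. He finds order $T^{1/3}$ for the largest expected cost over prefixes, and attains it with a barrier of width of order $t^{1/3}$. Our strategy uses a barrier of the same order, applied to wealth. His constraint forbids undercoverage, whereas we show that solvency forces it, and we obtain an almost-sure law with its exact constant. Gui, Barber and Ma (2026) study a related cost of two-sided coverage constraints.

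Several ingredients of the proofs are classical. The inverse-square cost of confining a random walk appears in queueing control (Berry and Gallager, 2002). Our test functions come from the logarithmic transformation of Fleming (1978). The cotangent drift is that of Brownian motion conditioned to stay in an interval (Knight, 1969). A constant of the same form as ours arises for branching random walks with a cube-root barrier (Jaffuel, 2012).

**Contributions.** We prove that on i.i.d. data every bettor eventually undercovers, even one who knows the score distribution. We identify the smallest possible value of $\limsup_T G_T/T^{1/3}$, and we attain it with a strategy that has no tuning parameters. This improves the coverage error of betting predictors on such data from $O(\sqrt{\log T/T})$ to the optimal $O(T^{-2/3})$, with no loss in worst-case rates. We also prove a lower bound for expected coverage, and a lower bound on the debt that any predictor needs in order to avoid undercovering.

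## 2 Coverage of Betting-based Conformal Predictors

A *predictor* is any rule that chooses $s_t\in\mathbb R$ before seeing $S_t\ge0$. A negative radius gives the empty set. We call a predictor a *bettor* if, in every round, $W_t\ge0$ for either outcome of the coin. This includes every strategy with $|s_t|\le W_{t-1}$, which is the class of Podkopaev et al., as well as the universal-portfolio strategy.

Let $\mathcal F_{t-1}$ be the information used to choose $s_t$. It contains the past scores and any randomization.

**Assumption 1.** Each $S_t$ is independent of $\mathcal F_{t-1}$ and has distribution function $F$ with finite mean. There is $q>0$ with $F(q)=1-\alpha$, and $f=F'(q)$ exists and is positive.

Define
$$\sigma^2=\alpha(1-\alpha),\qquad \Lambda=\frac{\sigma^4}{qf},\qquad w=(6\pi^2\Lambda)^{1/3},\qquad L=\frac32\,w .$$
These constants do not depend on the units of the scores.

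**Why Bettors Undercover.** Put $Z_t=W_t/q$ and $R_t=\sum_{i\le t}(1-s_i/q)c_i$. Then
$$G_t=Z_t-Z_0+R_t. \tag{1}$$
The conditional mean of each term of $R_t$ is nonnegative, and it vanishes only when $s_i=q$. Hence excess errors pay both for the wealth that the bettor holds and for its departures from the oracle radius $q$.

The two costs cannot both be small. With $s_t=q$ the wealth is a random walk and eventually becomes negative. Keeping $Z_t$ in an interval of length $m$ requires departures that add about $\pi^2\Lambda/m^2$ to $R_t$ per round. Our first result makes this balance exact. All proofs are in Appendix B.

**Theorem 1.** *Suppose that Assumption 1 holds. The predictors below may depend on $F$.*

*(a) For every bettor, $G_T\to+\infty$ almost surely.*

*(b) For every bettor, almost surely,*
$$\limsup_{T\to\infty}\frac{G_T}{T^{1/3}}\ \ge\ L .$$
*More generally, for every predictor and every $\rho\ge0$, the left side is at least $L-\rho$ almost surely on the event $\{\liminf_t W_t/t^{1/3}\ge-\rho q\}$.*

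*(c) Let $-a_1\approx-2.338$ be the largest zero of the Airy function. For every bettor,*
$$\limsup_{T\to\infty}\frac{\mathbb E\,G_T}{T^{1/3}}\ \ge\ a_1(3\Lambda)^{1/3}.$$

By (a), the empirical coverage reaches the nominal level only finitely often. By (b), a predictor that does not undercover must run a debt of $(qL-o(1))t^{1/3}$ infinitely often. Part (c) shows that the shortfall survives averaging over data sets.

**An Optimal Strategy.** KT does not attain these bounds: its $G_T$ is not $o(\sqrt T)$ (Appendix A). Our strategy bets close to the empirical quantile, with a small correction that keeps its wealth in a corridor of width about $qwt^{1/3}$. If the data do not behave as expected, it temporarily switches to KT.

For $K>0$, let $b_K(y)$ equal $\pi\cot(\pi y)$ clipped to $[-K,K]$ when $0<y<1$. Set $b_K(y)=K$ for $y\le0$ and $b_K(y)=-K$ for $y\ge1$.

> **Algorithm 1: Corridor Bettor.**
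>
> Start with a working account $A=0$. For $n=1,2,4,\dots$, play the *epoch* of rounds $n,\dots,2n-1$ as follows, with $K=n^{1/12}$, $d=n^{3/10}$ and $\delta=\sigma^2n^{-1/4}$.
>
> 1. **Estimate.** Add $1/(4n)$ to $A$. With $\hat Q$ the empirical quantile function of $S_1,\dots,S_{n-1}$, set
> $$\hat q=\hat Q(1-\alpha),\qquad \hat f=\frac{2\delta}{\hat Q(1-\alpha+\delta)-\hat Q(1-\alpha-\delta)},\qquad m_t=\Big(\frac{6\pi^2\sigma^4\,t}{\hat q\hat f}\Big)^{1/3}.$$
> If $n=1$ or a denominator vanishes, go to step 5. Otherwise, move any part of $A$ above $\hat q(d+m_n)$ to savings, which are never bet.
> 2. **Refill.** Until $A\ge\hat qd$ first holds in this epoch, propose $s_t=A/(2d)$.
> 3. **Steer.** From then on, propose
> $$s_t=\hat q-\frac{\sigma^2}{\hat f m_t}\,b_K(y_t),\qquad y_t=\frac{A/\hat q-d}{m_t}.$$
> 4. **Check.** Play each proposal if $|s_t|\le A$ and $|G_{t-1}-G_{n-1}|\le\sqrt n$, and then add $s_tc_t$ to $A$. When either condition fails, go to step 5 instead.
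> 5. **Fall back.** For the rest of the epoch, run a fresh KT bettor on a separate account with initial capital $1/(4n)$.

The deposits total at most 1, so the initial wealth $W_0=1$ funds them all.

To state the guarantees, let $\ell_t(s)=(\mathbf 1\{s\ge S_t\}-1+\alpha)(s-S_t)$ be the pinball loss, and let $\mathrm{Reg}_T(s^\circ)=\sum_{t\le T}[\ell_t(s_t)-\ell_t(s^\circ)]$.

**Theorem 2.** *Algorithm 1 satisfies $|s_t|\le W_{t-1}$ on every stream.*

*(a) There is a universal constant $C$ such that, for all $T$, all $s^\circ\in\mathbb R$ and all scores $S_1,\dots,S_T\in[0,D]$,*
$$|G_T|\le C\sqrt{T\log(2T(1+D))},\qquad \mathrm{Reg}_T(s^\circ)\le1+C|s^\circ|\sqrt{T\log(2T(1+|s^\circ|))}.$$

*(b) Under Assumption 1, almost surely,*
$$\limsup_{T\to\infty}\frac{G_T}{T^{1/3}}=L,\qquad \liminf_{T\to\infty}\frac{G_T}{T^{1/3}}\ge\frac L3,\qquad \limsup_{T\to\infty}\frac{\mathrm{Reg}_T(q)}{T^{1/3}}\le\frac{qL}{3}.$$
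*Moreover, $\mathbb E|G_T|=O(T^{1/3})$.*

Thus the constant in Theorem 1(b) is exact, and a single strategy attains it for every $F$ satisfying Assumption 1. The order in Theorem 1(c) is also exact.

## 3 Examples

The score distribution enters the constants only through $qf$, the density of $\log S_t$ at its target quantile. The table gives their values for $\alpha=0.1$ and three laws of the residual $Y_t-\hat Y_t$, at any scale. The entries are computed from the formulas, not from simulations.

| Residuals | $qf$ | $L$ | $a_1(3\Lambda)^{1/3}$ |
|---|---|---|---|
| Uniform | 0.900 | 1.22 | 0.70 |
| Gaussian | 0.339 | 1.68 | 0.97 |
| Laplace | 0.230 | 1.92 | 1.10 |

With Gaussian residuals, for instance, every bettor's empirical coverage infinitely often falls to $0.9-1.68\,T^{-2/3}$ or below. Algorithm 1 eventually stays above $0.9-1.69\,T^{-2/3}$.

## 4 Conclusion

Undercoverage is a consequence of the ban on borrowing, and no choice of strategy removes it. On i.i.d. data its unavoidable size is exactly $LT^{-2/3}$ in the almost-sure upper limit, which is much smaller than the shortfall of KT.

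Our optimality statements are asymptotic, and we make no claim about the performance of Algorithm 1 at short horizons. We have not shown that the constant in Theorem 1(c) is attained. We also do not know whether $L$ can be attained from coverage indicators alone, since Algorithm 1 uses the scores.

## Appendix A: Omitted Details

**Results Used.** Besides the Azuma–Hoeffding and Ville inequalities, we use the following facts.

- **(F1)** If the predictable variation of a locally square-integrable martingale $M_t$ is at most a nondecreasing process $V_t$, then $M_t=O(1)+o(V_t)$ almost surely (Williams, 1991, Chapter 12).
- **(F2)** A martingale with bounded increments satisfies $\liminf_t M_t/\sqrt{2\langle M\rangle_t\log\log\langle M\rangle_t}=-1$ almost surely on $\{\langle M\rangle_\infty=\infty\}$ (Freedman, 1975).
- **(F3)** The empirical distribution function of $k$ i.i.d. scores satisfies $\mathbb P(\|\hat F-F\|_\infty>\epsilon)\le2e^{-2k\epsilon^2}$ (Massart, 1990).
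- **(F4)** In its $j$-th round, KT bets the fraction $j^{-1}\sum_{i<j}c_i$ of its wealth. Suppose that it starts with capital $\epsilon$ and sees $k\ge1$ coins in $[-1,1]$ with sum $\Gamma$. Then its wealth is at least $\epsilon\,e^{\Gamma^2/(4k)}/(C_0\sqrt k)$, for a universal $C_0$ (Orabona and Pál, 2016).

**KT Is Not Optimal.** Summation by parts shows that the KT predictor satisfies
$$\log W_t\le\sum_{i\le t}\frac{G_{i-1}c_i}{i}\le\frac{G_t^2}{2t}+\sum_{i<t}\frac{G_i^2}{2i(i+1)} .$$
If $G_t=o(\sqrt t)$, then $W_t\le t^{o(1)}$, and so $s_{t+1}=G_tW_t/(t+1)\to0$. Under Assumption 1, the lower limit of the error frequency is then at least $1-F(q/2)>\alpha$, a contradiction. With Theorem 1(a), this gives $\limsup_T G_T/\sqrt T>0$ almost surely.

## Appendix B: Proofs

Except in the proof of Theorem 2(a), $C$ and $\gamma$ denote positive constants that may change between lines. They depend only on $\alpha$, $F$ and any fixed test function. Write $\mathbb E_{t-1}$ for expectation given $\mathcal F_{t-1}$. Set
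$$\theta=qf,\qquad \mu(s)=F(q)-F(s),\qquad h(s)=(1-s/q)\mu(s)\ge0,\qquad H_t=\sum_{i\le t}h(s_i).$$
Then $\mathbb E_{t-1}c_t=\mu(s_t)$ and $\mathbb E_{t-1}c_t^2=\sigma^2+(1-2\alpha)\mu(s_t)$.

Let $x=|1-s/q|$. Differentiability at $q$ and monotonicity of $F$ give
$$h(s)\ge\gamma\min(x^2,x)\ \text{ for all }s,\qquad h(s)=(1+o(1))\,\mu(s)^2/\theta\ \text{ as }s\to q. \tag{2}$$
We also have
$$x^2F(s)(1-F(s))\le Ch(s). \tag{3}$$
For $x\le1$ this follows from (2). For $s<0$ the left side is zero. For $s>2q$, use (2) and Markov's inequality, which gives $x(1-F(s))\le\mathbb ES_1/q$.

By (3), the martingale $R_t-H_t$ has predictable variation at most $CH_t$. Hence (F1) gives
$$R_t=(1+o(1))H_t+O(1)\quad\text{almost surely.} \tag{4}$$

### B.1 Proof of Theorem 1

**1. Part (a).** On the event $\{H_\infty<\infty\}$, (2) gives $s_t\to q$ and $\sum_t\mu(s_t)^2<\infty$. Thus $\sum_{i\le t}\mu(s_i)=O(\sqrt t)$ by Cauchy–Schwarz, and the conditional variance of $c_t$ tends to $\sigma^2$. By (F2), $\liminf_t G_t=-\infty$ almost surely on this event.

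But $G_t\ge R_t-Z_0$ by (1), and the right side is bounded below by (4). Therefore $H_\infty=\infty$ almost surely. Now (1) and (4) give $G_t\to\infty$.

**2. A one-round inequality.** Fix a Schwartz function $v$ and $\epsilon>0$, and put $\beta=2\sigma^2/\theta$. We claim that for all large $m$ and all $y,s\in\mathbb R$,
$$h(s)+\beta\,\mathbb E\Big[v\Big(y+\frac{sc}{qm}\Big)-v(y)\Big]\ge\frac{\Lambda}{m^2}\big(v''(y)-v'(y)^2-\epsilon\big), \tag{5}$$
where $c=\mathbf 1\{S>s\}-\alpha$ and $S\sim F$.

Suppose first that $x\ge m^{-1/4}$. Then $h(s)\ge\gamma xm^{-1/4}$. The second term on the left has absolute value at most $C(1+x)/m\le2Cxm^{-3/4}$. For large $m$ the left side is therefore at least $\gamma m^{-1/2}/2$, while the right side is $O(m^{-2})$.

Suppose next that $x<m^{-1/4}$. By (2) and Taylor's formula, the left side equals
$$(1+o(1))\frac{\mu(s)^2}{\theta}+(1+o(1))\frac{\beta v'(y)\mu(s)}{m}+\frac{\beta\sigma^2v''(y)}{2m^2}+o(m^{-2}),$$
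uniformly in $y$ and $s$. By completing the square, the first two terms sum to at least $-(1+o(1))\theta\beta^2v'(y)^2/(4m^2)$. Since $\theta\beta^2/4=\beta\sigma^2/2=\Lambda$, this proves (5).

**3. Summing over rounds.** Let $z_t=Z_{t-1}/t^{1/3}$ and $\xi_t=v(Z_t/t^{1/3})-v(z_t)$. Since $yv'(y)$ is bounded, $|v(Z_t/t^{1/3})-v(z_{t+1})|\le C/t$. Telescoping gives
$$\Big|\sum_{t\le T}\xi_t\Big|\le C(1+\log T). \tag{6}$$
Applying (5) with $m=t^{1/3}$ and summing, we obtain
$$H_T+\beta\sum_{t\le T}\mathbb E_{t-1}\xi_t\ge\Lambda\sum_{t\le T}t^{-2/3}\big(v''(z_t)-v'(z_t)^2-\epsilon\big)-O(1), \tag{7}$$
where the $O(1)$ term is deterministic.

Given $\mathcal F_{t-1}$, the two possible values of $\xi_t$ differ by at most $Ct^{-1/3}|s_t|/q$. By (3), the conditional variance of $\xi_t$ is thus at most $Ct^{-2/3}(1+h(s_t))$. Hence (F1) and (6) give
$$\sum_{t\le T}\mathbb E_{t-1}\xi_t=o(T^{1/3}+H_T)\quad\text{almost surely.} \tag{8}$$

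**4. Part (b).** Fix rationals $a<a'$ and $0<\kappa<\pi/(a'-a)$. Choose a smooth, compactly supported $v$ that equals $-\log\cos(\kappa(y-(a+a')/2))$ on $[a,a']$. On that interval, $v''-v'^2=\kappa^2$.

On the event that $z_t\in[a,a']$ eventually, (7) and (8) yield $\liminf_T H_T/T^{1/3}\ge3\Lambda(\kappa^2-\epsilon)$ almost surely. Only countably many choices of $a,a',\kappa,\epsilon$ are needed. Let $\underline z$ and $\bar z$ be the lower and upper limits of $Z_t/t^{1/3}$. Using (4), we conclude that almost surely, whenever both are finite,
$$\liminf_{T\to\infty}\frac{R_T}{T^{1/3}}\ge\frac{3\pi^2\Lambda}{(\bar z-\underline z)^2}, \tag{9}$$
with the convention $1/0=\infty$.

Now suppose that $\underline z\ge-\rho$. If $\bar z=\infty$, the claim follows from (1) and (4). Otherwise, (1) and (9) give
$$\limsup_{T\to\infty}\frac{G_T}{T^{1/3}}\ge\bar z+\frac{3\pi^2\Lambda}{(\bar z+\rho)^2}\ge\min_{r>0}\Big(r+\frac{3\pi^2\Lambda}{r^2}\Big)-\rho=L-\rho,$$
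since the minimum is attained at $r=w$. For a bettor we may take $\rho=0$.

**5. Part (c).** In each round, the radius and wealth of a bettor are bounded by deterministic constants. Hence $\mathbb EG_t=\mathbb EZ_t-Z_0+\mathbb EH_t$.

Assume that $g=\limsup_t\mathbb EG_t/t^{1/3}$ is finite, and let $r=\liminf_t\mathbb EH_t/t^{1/3}\in[0,g]$. Then
$$\mathbb EZ_t\le(g-r+o(1))\,t^{1/3}. \tag{10}$$

Put $\nu=(3\Lambda)^{1/3}$ and $p(y)=y/\nu-a_1+\epsilon$, with $0<\epsilon<a_1$. For $\eta>0$, let $v$ be a Schwartz function equal to $-\log(1+\mathrm{Ai}(p(y))/\eta)$ on $[0,\infty)$. Since $\mathrm{Ai}''(p)=p\,\mathrm{Ai}(p)$, for $y\ge0$ we have
$$\nu^2(v''-v'^2)=-p\,\frac{\mathrm{Ai}(p)}{\mathrm{Ai}(p)+\eta}\ge-p-\epsilon=a_1-2\epsilon-\frac y\nu .$$
The inequality is immediate for $p\ge0$. For $p<0$ it holds once $\eta$ is small, because $\mathrm{Ai}$ has a positive minimum on $[-a_1+\epsilon,0]$.

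Take expectations in (7), and use (6), $z_t\ge0$ and $\Lambda=\nu^3/3$. This gives
$$\mathbb EH_T\ge\big(\nu(a_1-2\epsilon)-3\Lambda\epsilon\big)T^{1/3}-\sum_{t\le T}\frac{\mathbb EZ_{t-1}}{3t}-O(\log T).$$
By (10), the sum is at most $(g-r+o(1))T^{1/3}$. Hence $r\ge\nu(a_1-2\epsilon)-3\Lambda\epsilon-(g-r)$. Cancelling $r$ and letting $\epsilon\to0$ gives $g\ge a_1\nu$. $\qquad\blacksquare$

### B.2 Proof of Theorem 2

**1. Solvency and part (a).** Every bet is at most the balance of the account from which it is placed, and $|c_t|<1$. All accounts therefore stay nonnegative. Together with the savings and the unspent initial capital, they sum to $W_t$. Hence $|s_t|\le W_{t-1}$.

Consider the rounds up to $T$ in epoch $n$. By the check, the coins before the fallback have sum at most $\sqrt n+1$ in absolute value. Suppose that the fallback lasts $k\ge1$ rounds, with coin sum $\Gamma$, initial capital $\epsilon=1/(4n)$ and final balance $B$.

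In every round $s_tc_t\le S_t$, so $B\le\epsilon+kD$. Then (F4) and $k\le n$ give $|\Gamma|\le C\sqrt{n\log(2n(1+D))}$. Summing over the epochs proves the coverage bound.

By convexity, $\mathrm{Reg}_T(s^\circ)\le\sum_{t\le T}c_t(s^\circ-s_t)$. The working account loses at most its deposits, which total at most $1/2$. The rounds outside fallbacks thus contribute at most $1/2+C|s^\circ|\sqrt T$.

A fallback contributes $s^\circ\Gamma-B+\epsilon$. Let
$$\Gamma_0=2\sqrt{k\log(1+C_0k^{3/2}|s^\circ|/\epsilon)} .$$
If $|\Gamma|>\Gamma_0$, then (F4) gives $B\ge k|s^\circ|\ge s^\circ\Gamma$. In either case the contribution is at most $\epsilon+|s^\circ|\Gamma_0$. The values of $\epsilon$ total at most $1/2$, so summing over the epochs proves the regret bound.

**2. The estimates.** We turn to part (b) and fix a large epoch $n$. "With high probability" means with probability $1-O(n^{-2})$.

By (F3), with high probability $\|\hat F-F\|_\infty\le n^{-2/5}$. Condition on a history $\mathcal F_{n-1}$ for which this holds. In steps 2–6, all error terms are deterministic and uniform over such histories and over the rounds of the epoch.

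The quantile function $Q$ of $F$ has derivative $1/f$ at $1-\alpha$, and $Q(p-n^{-2/5})\le\hat Q(p)\le Q(p+n^{-2/5})$. Since $n^{-2/5}=o(\delta)$,
$$\hat q=q+O(n^{-2/5}),\qquad \hat f=f+o(1),\qquad m_t=(w+o(1))t^{1/3}.$$

We analyze the epoch with the check disabled, and verify in step 6 that it would have passed in every round. While steering, write $b_t=b_K(y_t)$ and $u_t=s_t/\hat q$. Then $s_t-q=O(n^{-1/4})$ and $u_t=1+o(1)$. Since $n^{-2/5}=o(1/m_t)$, differentiability at $q$ and (2) give
$$\mu(s_t)=\frac{\sigma^2}{m_t}\big(b_t+o(1+|b_t|)\big),\qquad h(s_t)=\frac{\Lambda}{m_t^2}\big(b_t^2+o(1+b_t^2)\big). \tag{11}$$

**3. The refill is short.** Let $N=\lceil d\log^2n\rceil=o(n^{1/3})$ and $\lambda=1/(2d)$. During the refill, $0<s_t<\hat q/2\le2q/3$, so $\mu(s_t)\ge\mu_0:=\mu(2q/3)>0$. In each such round, $\log A$ increases by $\log(1+\lambda c_t)\ge\lambda c_t-\lambda^2$.

By Azuma–Hoeffding, outside an event of probability $e^{-\gamma N}$, completing $N$ refill rounds would increase $\log A$ by at least
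$$\lambda N(\mu_0/2-\lambda)\ge\gamma\log^2n .$$
A refill starts from $A\ge1/(4n)$ and ends once $A\ge\hat qd$, so such an increase is impossible for large $n$. With high probability, steering therefore starts at a round $\tau\le n+N$.

At that round $y_\tau\in[0,1]$. If there was no refill, this follows from the transfer to savings. Otherwise, the last refill bet overshoots $\hat qd$ by less than $\hat q/2$.

**4. The account stays near the corridor.** For $t\ge\tau$ let $X_t=m_ty_t$, so that $X_{t+1}=X_t+u_tc_t$. Let $U_t$ denote either $-X_t$ or $X_t-m_t$. Then $U_\tau\le0$ and $|U_{t+1}-U_t|\le3$.

Whenever $U_t\ge0$, we have $b_t=K$ in the first case and $b_t=-K$ in the second. By (11), and because $m_t$ increases, the next increment of $U$ then has conditional mean at most $-\eta$, where $\eta=\gamma n^{-1/4}$.

By Hoeffding's lemma, $\exp(2\eta U_t/9)$ is a supermartingale during each excursion of $U$ in $[0,\infty)$. There are at most $n+1$ excursions, and each starts at height at most 3. Ville's inequality bounds the probability that one of them reaches $d/2$ by
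$$(n+1)\exp\big(-2\eta(d/2-3)/9\big)\le(n+1)e^{-\gamma n^{1/20}}.$$
Hence, with high probability,
$$-d/2\le X_t\le m_t+d/2\qquad(\tau\le t\le2n). \tag{12}$$
In particular, $y_t\in[-1,2]$.

**5. The cost of steering.** Let $v(y)=-\int_{1/2}^yb_K$. This function is $K$-Lipschitz, and $v''\le b_K^2+\pi^2$ almost everywhere. The function $b_K^2$ has Lipschitz constant $O(K^3)=o(m_t)$.

For $\xi_t=v(y_t+u_tc_t/m_t)-v(y_t)$, Taylor's formula therefore gives
$$\xi_t\le-\frac{b_tu_tc_t}{m_t}+\frac{u_t^2c_t^2}{2m_t^2}\big(b_t^2+\pi^2+o(1)\big).$$
Using (11), we obtain
$$\mathbb E_{t-1}\xi_t\le\frac{\sigma^2}{2m_t^2}\big(\pi^2-b_t^2+o(1+b_t^2)\big). \tag{13}$$

On the event (12), $y_{t+1}$ differs from $y_t+u_tc_t/m_t$ by $O(1/n)$. By telescoping, every partial sum of the $\xi_t$ is then $O(K)$.

While steering, both $\xi_t$ and $(1-s_t/q)c_t$ are $O(n^{-1/4})$. By Azuma–Hoeffding, with high probability all their partial sums are within $O(n^{1/4}\log n)=o(n^{1/3})$ of the corresponding sums of conditional means. Summing (13) thus gives, for $\tau\le t<2n$,
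$$\sum_{i=\tau}^t\frac{b_i^2}{m_i^2}\le\pi^2\sum_{i=\tau}^t\frac1{m_i^2}+o(n^{1/3}).$$

The refill changes $R_t$ by at most $N$. By (11) and the identity $3\pi^2\Lambda/w^2=w/2$, throughout the epoch we have
$$-o(n^{1/3})\le R_t-R_{n-1}\le\frac w2\big(t^{1/3}-n^{1/3}\big)+o(n^{1/3}). \tag{14}$$

**6. The check passes.** Refill bets are at most $A/2$. While steering, (12) gives $A\ge\hat qd/2\ge|s_t|$. So the first condition always holds.

From the transfer to savings until the end of the epoch,
$$0\le A\le qwt^{1/3}+o(n^{1/3}). \tag{15}$$
By (1), (14) and (15), $|G_t-G_{n-1}|\le Cn^{1/3}\le\sqrt n$. So the second condition holds as well. With high probability, the actual epoch therefore has no fallback and satisfies (14) and (15). Call an epoch *good* if all the high-probability events of steps 2–5 occur.

**7. Part (b).** By Borel–Cantelli, almost surely all large epochs are good. When epochs $n/2$ and $n$ are both good, the balance carried into epoch $n$ is at most $qwn^{1/3}+o(n^{1/3})$ by (15). The threshold for the transfer is $qwn^{1/3}+o(n^{1/3})$, so only $o(n^{1/3})$ goes to savings.

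The total savings at time $t$ are thus $o(t^{1/3})$. The finitely many fallback accounts and the unspent capital add a finite amount. Using (15), and summing (14) over the epochs, we get
$$\limsup_t\frac{Z_t}{t^{1/3}}\le w,\qquad \limsup_t\frac{R_t}{t^{1/3}}\le\frac w2 .$$

By (1), $\limsup_T G_T/T^{1/3}\le3w/2=L$, and Theorem 1(b) gives equality. Since $0\le\underline z\le\bar z\le w$, (9) and (1) give $\liminf_T G_T/T^{1/3}\ge w/2=L/3$. The regret statement follows from $\mathrm{Reg}_T(q)\le qR_T$.

Finally, a good epoch changes $G_t$ by at most $Cn^{1/3}$, and any epoch changes it by at most $n$. Hence
$$\mathbb E|G_T|\le\sum_{n=2^j\le T}\big(Cn^{1/3}+n\cdot O(n^{-2})\big)=O(T^{1/3}).\qquad\blacksquare$$
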